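# The Volume of the Automata Weight Space: Why Large Recurrent Networks with Near-Boolean States Learn Small Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study sigmoidal recurrent networks of arbitrary width whose state neurons are pushed towards boolean values by a penalty function. Let $m$ be the size of the smallest automaton consistent with the examples. Assume that the width $n$ is at least polynomial in $m$, that the penalty imposes an activation margin $\kappa$ at least logarithmic in $m$, and that each string is followed by at least $\log_2 m$ end symbols. We prove that the weights of zero cost have Gaussian volume $\exp(-\Theta(n\kappa^2\log m))$, and that their least squared norm is $\Theta(\kappa^2\log m)$. All but an exponentially small fraction of these weights are described by automata with $m^{O(1)}$ states. As a result, a typical network of zero cost learns any regular language from polynomially many random examples. If it fits all strings up to a polynomial length, it is correct on strings of every length. Neither bound depends on the width.

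**Keywords:** Automata, Gaussian measure, inductive inference, length generalization, Occam's razor, penalty functions, recurrent networks

## 1. Introduction

A network with many more weights than examples can fit its data in many ways, and only some bias can make it prefer the right one. For recurrent networks the difficulty is acute. The state space is a continuum, and a network that imitates an automaton on short strings may drift away from it on long ones (Kolen, 1994).

Frasconi, Gori, Maggini and Soda (1996) proposed a simple bias: a penalty that vanishes when the state neurons are close to boolean values. It worked well in their experiments, but their analysis left two difficulties. The first is that a null penalty constrains the network only up to the length of the training strings. The second is that the region of weights in which they could guarantee automata behavior shrinks as the network grows. They concluded that this behavior is unlikely in large networks, and expected the same for architectures other than their radial basis function networks.

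We address both points for the ordinary first-order recurrent network. Automata behavior is indeed exponentially unlikely. The exponent, however, is proportional to the width times the logarithm of the number of states, so that large automata are far less likely than small ones. Once the penalty is null, almost all of the remaining volume belongs to small automata. *The rarity of automata behavior thus turns the penalty into an Occam's razor.*

Two facts produce this effect.

- *Every* automaton with $m$ states can be realized with squared weight norm $O(\kappa^2\log m)$, although it may take about $m\log m$ bits to describe.
- A network of null penalty whose weights lie within distance $\kappa B$ of a typical random initialization, with $B\le\kappa$, is described by an automaton with $e^{O(1+B^2)}$ states, whatever its width.

The two exponents match up to a constant factor, and this makes the resulting learning bounds polynomial.

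Section 2 discusses earlier work and section 3 defines the model. In section 4, we construct the realizations and bound their volume from below. In section 5, we prove the bound on the number of states and determine the volume. Section 6 gives the consequences for inductive inference.

## 2. Related Work

The principle that margin and weight size can replace dimension goes back to Novikoff (1962), and was developed for feedforward networks by Bartlett (1998). Gardner (1988) introduced the study of the volume of weights that solve a task.

Buzaglo et al. (2024) prove that random interpolating feedforward networks generalize when the teacher is narrow. Their general bound on the sample size is proportional to the negative logarithm of the volume of the target. By Theorem 4, this quantity grows linearly with the width in our setting, so a different argument is needed. Jacot (2025) relates the norm of residual networks to circuit size. Musat (2026) relates the norm of looped transformers to Kolmogorov complexity, using weights of fixed precision, for which the norm bounds the number of nonzero weights. Our weights are real and dense.

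### 2.1. Automata in recurrent networks

A network of $n$ threshold neurons has at most $2^n$ states (Kleene, 1956), and some automata with $m$ states need $m^{\Omega(1)}$ neurons (Alon et al., 1991; Horne & Hush, 1996). Omlin & Giles (1996) and Carrasco et al. (2000) give sigmoidal encodings that are stable on strings of all lengths. These encodings use weights programmed from a known automaton. Conversely, robustness to noise (Casey, 1996; Maass & Orponen, 1998) and infinite gain (Merrill, 2019) force regular behavior, with bounds on the number of states that are at least exponential in the width.

Without such restrictions, the capacity of a recurrent network grows with the length of the strings (Koiran & Sontag, 1998). The norm bounds of Chen, Li & Zhao (2020) are nearly independent of the length for contractive networks, but these have only fading memory (Hammer & Tiňo, 2003). Chen, Ma & Li (2025) study the training length that guarantees correctness at all lengths. For a learner that explicitly minimizes the number of states, $2m-2$ suffices. We obtain a polynomial length for random real-valued networks of any sufficiently large width. We know of no earlier result of this kind, nor of an earlier estimate of the volume or of the least norm that is tight for every regular language.

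## 3. Recurrent Networks with a Boolean Penalty

Let $\Sigma$ be a finite alphabet, let $\#$ be an additional end symbol, and put $A=\Sigma\cup\{\#\}$ and $k=|A|$. The positive constants $c,C,C_0,C_1,\dots$ depend only on $k$. Unnumbered constants may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

- *Network.* A network of width $n$ has weights $\theta=(W,(u_a)_{a\in A},v)$, with $W\in\mathbb R^{n\times n}$ and $u_a,v\in\mathbb R^n$. Its state on the empty string is $x(\varepsilon)=(-1,\dots,-1)$, and
$$h(wa)=Wx(w)+u_a,\qquad x(wa)=\tanh h(wa),\qquad y(w)=\langle v,x(w)\rangle .$$
An integer $D$ is fixed. A string $w\in\Sigma^*$ is accepted if $y(w\#^D)>0$.

- *Learning set.* A learning set $S$ is a nonempty, possibly infinite, set of strings $w\in\Sigma^*$ with labels $d(w)=\pm1$. We write $m(S)$ for the least $m\ge2$ such that some deterministic automaton with at most $m$ states agrees with $S$.

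- *Cost.* Fix a margin $\kappa>0$. The error and the penalty are
$$E=\sum_{w\in S}\max\{0,\tanh\kappa-d(w)\tanh y(w\#^D)\}^2,\qquad P=\sum_{w\in S}\sum_{w'}\sum_{i=1}^n\max\{0,\tanh^2\kappa-x_i(w')^2\},$$
where $w'$ ranges over the nonempty prefixes of $w\#^D$. After rescaling the outputs to $[0,1]$, $P$ is a multiple of the penalty (16) of Frasconi et al. (1996), with thresholds $\rho=1/(1+e^{2\kappa})$ and $1-\rho$.

  A string is *saturated* if $|h_i(w')|\ge\kappa$ for all $i$ and all its nonempty prefixes $w'$. The weights with $E=P=0$ form the closed set
$$Z(S)=\{\theta:\ w\#^D\text{ is saturated and }d(w)\,y(w\#^D)\ge\kappa\text{ for all }w\in S\}.$$

- *Norm and volume.* We put
$$|\theta|^2=\|W\|_F^2+\frac1n\sum_a\|u_a\|^2+n\|v\|^2 ,$$
and let $\gamma$ be the probability measure with density proportional to $e^{-n|\theta|^2/2}$. Under $\gamma$, the entries of $W$, $u_a$ and $v$ are independent centered Gaussians with variances $1/n$, $1$ and $1/n^2$. This is the usual feature-learning initialization of wide networks (Yang & Hu, 2021).

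  A *typical network of zero cost* is a sample from the conditional measure $\gamma_S=\gamma(\,\cdot\mid Z(S))$.¹

**Definition.** [Adequate parameters] The triple $(n,\kappa,D)$ is *adequate for* $m\ge2$ if
$$n\ge m^{C_0},\qquad \kappa\ge\max\{C_0,\tfrac12\log m\},\qquad D\ge\log_2m .$$

The constant $C_0$ is fixed in section 5.2. The condition $\kappa\ge\frac12\log m$ says that $\rho\le1/(m+1)$. The thresholds need not become tighter as the width grows.

We use three standard facts. The first is in Davidson & Szarek (2001), and the others are in Ledoux & Talagrand (1991).

**(G1)** If an $n\times n$ matrix $G$ has independent $N(0,1/n)$ entries, then $\Pr(\|G\|>4)\le e^{-2n}$.

**(G2)** (Gaussian isoperimetry.) If $\gamma(\mathcal G)\ge1/2$, the weights at $|\cdot|$-distance at least $t$ from $\mathcal G$ have measure at most $e^{-nt^2/2}$.

**(G3)** (Sudakov's inequality.) Let $T\subset\mathbb R^n$ be bounded and let $g$ be a standard Gaussian vector. Then $T$ can be covered by at most $\exp\big(Cs^{-2}(\mathbb E\sup_{t\in T}\langle g,t\rangle)^2\big)$ balls of radius $s$.

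## 4. Networks of Small Norm Working as Automata

In this section, we realize any automaton with squared norm logarithmic in its size. We then show that the realization survives a large set of perturbations.

### 4.1. A bit-serial canonical form

Like Frasconi et al. (1996), we use one detector for each minterm. Two further devices reduce the norm. First, signals are carried by blocks of identical neurons. A small block can read a large one at little cost, so a large table of minterms is cheap, although its output is weak and must be amplified. Second, the state is sent through the amplifier one bit at a time, so that all its bits share one amplifier. Keeping the state in a delay line is an idea familiar from NARX networks (Siegelmann et al., 1997).

**THEOREM 1** *Let $L$ be recognized by an automaton with at most $m$ states, $m\ge2$, and let $n\ge m^{C_1}$. There are weights $\theta^\circ=(W^\circ,u^\circ,v^\circ)$ with $|\theta^\circ|^2\le C\log m$ for which the threshold network*
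$$b(\varepsilon)=(-1,\dots,-1),\qquad b(wa)=\operatorname{sgn}(W^\circ b(w)+u^\circ_a)$$
*has the following properties.*

1. *All activations have modulus at least $1$, on all strings of $A^*$.*
2. *For $w\in\Sigma^*$ and $D\ge\log_2m$, the value $\langle v^\circ,b(w\#^D)\rangle$ is $1$ if $w\in L$ and $-1$ otherwise. Moreover, $\|v^\circ\|_1=1$.*
3. *The set $\mathcal B=\{b(w):w\in A^*\}$ has at most $m^{C_1}$ elements, and each row of $W^\circ$ has norm at most $m^{C_1}/\sqrt n$.*

**Proof:** Let $\#$ leave every state of the automaton unchanged. We may assume that the initial state is rejecting, since otherwise we can complement $L$ and change the sign of $v^\circ$. Give the states distinct codes of $\ell=\lceil\log_2m\rceil$ bits.

*The serial signal.* Let $q_t$ be the state after the symbols $a_1\dots a_t$. For $t=j\ell+i$, with $j\ge0$ and $1\le i\le\ell$, let $s_t$ consist of three bits:

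- a clock bit, which is $1$ exactly when $i=\ell$;
- the $i$-th bit of the code of $q_{j\ell}$;
- a bit which is $1$ exactly when $q_t$ is accepting.

For $t\le0$, let $s_t=(0,0,0)$ and let $a_t$ be a blank. We claim that, for $t\ge1$, $s_t$ is a fixed function of the window
$$(a_{t-3\ell},\dots,a_t;\ s_{t-3\ell-1},\dots,s_{t-\ell-1}).\tag{1}$$

If $a_{t-3\ell}$ is blank, the window shows the whole input. Otherwise $t>3\ell$, and the clock bits locate the unique multiple $t'$ of $\ell$ in $[t-2\ell,\,t-\ell-1]$. This determines $i$. The second bits at times $t'-\ell+1,\dots,t'$ spell the code of $q_{t'-\ell}$. The symbols in the window then determine $q_{t'-\ell},\dots,q_t$. These include $q_{j\ell}$ and $q_t$, which proves the claim.

*The blocks.* Put $\Lambda=2^{4(4k+9)}$ and $K=\Lambda^\ell$. A block is *on* when all its neurons equal $1$, and *off* when they all equal $-1$. There are three kinds of blocks.

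- For $0\le j<3\ell$ and $a\in A$, the block $I(j,a)$ has size $K$. It is on at time $t$ exactly when $a_{t-j}=a$.
- For $1\le j\le3\ell$ and $i\in\{1,2,3\}$, the block $J(j,i)$ has size $\Lambda^{\min(j,\ell)}$. It is on at time $t$ exactly when the $i$-th bit of $s_{t-j}$ is $1$.
- Call *large* the blocks $I(j,a)$ and the blocks $J(j,i)$ with $j\ge\ell$. Let $p\le(3k+9)\ell$ be their number, and put $M=k2^p$. For $\pi\in\{\pm1\}^p$ and $a\in A$, the minterm block $T(\pi,a)$ has size $M$. It is on at time $t\ge1$ exactly when $a_t=a$ and the large blocks showed the pattern $\pi$ at time $t-1$.

Notice that $p+1\le M$ and $M^4\le K$. All blocks are off at time $0$. At each time $t\ge1$, exactly one minterm block is on. It determines the window (1), and hence $s_t$. Let $\mathcal T_i$ be the set of minterm blocks that occur in some run with the $i$-th bit of $s_t$ equal to $1$.

Write $\bar X$ for the mean output of a block $X$ at the previous time. We give each neuron the activation in the following table.

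| Block | Activation at time $t$ |
|---|---|
| $I(0,a)$ | $1$ if $a_t=a$, and $-1$ otherwise |
| $I(j,a)$, $j\ge1$ | $\bar I(j-1,a)$ |
| $J(1,i)$ | $\sum_{T\in\mathcal T_i}(\bar T+1)-1$ |
| $J(j,i)$, $j\ge2$ | $\bar J(j-1,i)$ |
| $T(\pi,a)$ | $\sum_{X\text{ large}}\pi_X\bar X-p+1-2\cdot\mathbf 1[a_t\ne a]$ |

By induction on $t$, the activation is $1$ when the block should be on, and at most $-1$ otherwise. This gives property 1. Let $v^\circ$ compute the mean of $J(\ell,3)$. At time $|w|+D$, this block tells whether $q_{|w|+D-\ell}=q_{|w|}$ is accepting. This gives property 2.

*The norm.* When a block $Y$ reads $\pm\bar X$, it contributes $|Y|/|X|$ to $\|W^\circ\|_F^2$. Hence:

- each of the at most $(3k+9)\ell$ copying blocks contributes at most $\Lambda$;
- the minterm blocks together contribute $M^2p/K\le1$;
- the blocks $J(1,i)$ together contribute at most $3\Lambda$.

The total number $n_0$ of neurons satisfies $K\le n_0\le(3k+10)\ell K$. Thus $n_0\|v^\circ\|^2=n_0/K\le C\ell$. Also $\|u_a^\circ\|^2\le kK+M^4+3\Lambda M^2\le Cn_0$. It follows that $|\theta^\circ|^2\le C\ell$ at width $n_0$.

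For $n\ge n_0$, multiply all block sizes by $\lfloor n/n_0\rfloor\ge n/(2n_0)$, and give the remaining neurons the constant activation $-1$. The first term of $|\theta^\circ|^2$ is unchanged, the second grows by at most $k$, and the third at most doubles.

Each row reads at most $M$ blocks, so its squared norm is at most $2Mn_0/n$. Finally, $|\mathcal B|\le(M+1)2^{(3k+9)\ell}$. Since $M$, $n_0$ and $2^\ell$ are bounded by powers of $m$, a suitable $C_1$ gives both $n_0\le m^{C_1}$ and property 3. ■

### 4.2. A lower bound on the volume

We now return to sigmoidal neurons. Every neuron must keep its margin on infinitely many strings, and the states on these strings depend on the perturbation itself. We handle this dependence by sequential Gaussian conditioning, as in Bolthausen (2014).

**THEOREM 2** *Suppose that $m(S)\le m$, $n\ge m^{C_1}$, $\kappa\ge\max\{1,\frac12\log m\}$ and $D\ge\log_2m$. Then*
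$$\min_{\theta\in Z(S)}|\theta|^2\le C_2\kappa^2\log m,\qquad \gamma(Z(S))\ge\exp(-C_2n\kappa^2\log m).$$

**Proof:** Apply Theorem 1 to an automaton that agrees with $S$. Put
$$\mu=\lambda\kappa,\qquad \alpha=4e^{-\mu},\qquad H=\mu m^{C_1}+2k^2|\mathcal B|^2+4 .$$
Since $m\le e^{2\kappa}$ and $\kappa\ge1$, we can choose $\lambda\ge8$, depending only on $k$, so that
$$k^2\alpha H\le\tfrac12,\qquad 2|\mathcal B|e^{-\mu^2/32}\le\tfrac15 .\tag{2}$$
For $|h|\ge\mu/2$, both $\tanh'h$ and $|\tanh h-\operatorname{sgn}h|$ are at most $\alpha$.

Draw $(G,\tilde u,\tilde v)$ from $\gamma$, and consider the network $\mu\theta^\circ+(G,\tilde u,\tilde v)$. Its recurrent matrix is $W=\mu W^\circ+G$. For $b\in\mathcal B$, let $x(b,w)$ be its state after reading $w$ from the state $b$.

*An adapted basis.* Condition on $\tilde u$, and list the vectors $x(b,w)$ in a fixed order of increasing $|w|$. Apply the Gram–Schmidt process, skipping dependent vectors. If the list does not span $\mathbb R^n$, continue with the coordinate vectors. This gives an orthonormal basis $e_1,\dots,e_n$. The vectors $x(b,w)$ with $|w|\le t$ lie in the span $V_t$ of the first $d_t=\min\{n,|\mathcal B|k^{t+1}\}$ basis vectors.

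Knowing $G$ on the span of $e_1,\dots,e_j$ determines the list up to and including its first vector outside that span, or shows that there is none. So $e_{j+1}$ is a function of $Ge_1,\dots,Ge_j$. Given these images, the restriction of $G$ to the orthogonal complement keeps its original Gaussian law. By induction, the numbers $\xi_{ij}=\sqrt n\,(Ge_j)_i$ are independent standard Gaussians.

*The good perturbations.* Let $\mathcal E$ be the set of perturbations such that

- (i) $|\xi_{ij}|\le2j$ for all $i,j$;
- (ii) $|(Gb)_i|\le\mu/4$ for all $i$ and all $b\in\mathcal B$;
- (iii) $\|G\|\le4$;
- (iv) $\|\tilde u_a\|_\infty\le1$ for all $a$, and $\|\tilde v\|_\infty\le1/n$.

The list begins with $\mathcal B$, so the basis vectors that span $\mathcal B$ are deterministic. Hence $(Gb)_i$ is a fixed linear combination of the $\xi_{ij}$ with the same $i$, and its law is $N(0,1)$. Conditions (i) and (ii) therefore hold independently for different $i$. By (2), for each $i$ they fail with probability at most $\sum_{j\ge1}2e^{-2j^2}+\frac15<\frac12$.

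By (G1), conditions (i)–(iii) have probability at least $2^{-n}-e^{-2n}\ge4^{-n}$, whatever $\tilde u$ is. Condition (iv) has probability at least $2^{-(k+1)n}$. Thus
$$\gamma(\mathcal E)\ge2^{-(k+3)n}.\tag{3}$$

On $\mathcal E$ we have $\|W\|\le H$. For $z\in V_t$, condition (i) gives $\|Gz\|_\infty\le2d_t^{3/2}\|z\|/\sqrt n$. With the bound on the rows of $W^\circ$, this yields
$$\|Wz\|_\infty\le Hk^{2t}\|z\|/\sqrt n\qquad(z\in V_t).\tag{4}$$

*Stability at all lengths.* Fix a perturbation in $\mathcal E$. We claim that, from any $b\in\mathcal B$ and on any nonempty string, each activation is within $\mu/2$ of $\mu$ times the corresponding activation of the threshold network. In particular, it has the same sign and modulus at least $\mu/2$.

Assume the claim for strings of length at most $t$, where $t\ge0$. Let $b=b_0,b_1,\dots,b_t$ be the threshold states along $a_1\dots a_t$. Put
$$z_j=x(b_{t-j},\,a_{t-j+1}\dots a_t),\qquad 0\le j\le t ,$$
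so that $z_0=b_t$ and $z_t=x(b,a_1\dots a_t)$.

The vectors $z_j$ and $z_{j-1}$ are obtained by reading the same $j-1$ symbols from $x(b_{t-j},a_{t-j+1})$ and from $b_{t-j+1}$. These starting points are at distance at most $\alpha\sqrt n$. By the inductive hypothesis, corresponding activations in the two runs have equal signs and modulus at least $\mu/2$. Each step therefore multiplies the distance by at most $\alpha H$, and
$$\|z_j-z_{j-1}\|\le\alpha(\alpha H)^{j-1}\sqrt n .$$
Since $z_j-z_{j-1}\in V_j$, inequalities (4) and (2) give
$$\|W(z_t-b_t)\|_\infty\le\sum_{j\ge1}(k^2\alpha H)^j\le1 .$$
On a further symbol $a$, the activation differs from $\mu(W^\circ b_t+u_a^\circ)$ by $W(z_t-b_t)+Gb_t+\tilde u_a$. Each coordinate of this vector has modulus at most $2+\mu/4\le\mu/2$. The claim follows.

Consequently every string is saturated. For $w\in S$, we also have $d(w)y(w\#^D)\ge\mu(1-\alpha)-1\ge\kappa$. Writing $\theta^*=\mu\theta^\circ$, we have shown that $\theta^*+\mathcal E\subset Z(S)$. Since $0\in\mathcal E$, the bound on the norm follows.

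*Translation.* Use the inner product associated with $|\cdot|$. By the Cauchy–Schwarz inequality,
$$\gamma(\mathcal E)=\int_{\theta^*+\mathcal E}e^{\,n\langle\theta,\theta^*\rangle-n|\theta^*|^2/2}\,d\gamma(\theta)\le\gamma(\theta^*+\mathcal E)^{1/2}\,e^{\,n|\theta^*|^2/2}.$$
Together with (3), this proves the bound on the volume. ■

## 5. The Penalty Forces Small Automata

In this section, the weights are no longer constructed by us. They may be the outcome of any learning procedure.

### 5.1. Counting the clusters

**Definition.** [Describing automaton] A *partial automaton* over $A$ has an initial state, a partially defined next-state function, and labels $\pm1$ on some of its states. It *answers* on $w$ if its run on $w$ is defined and ends in a labelled state. It *describes* the network $\theta$ if

- (a) whenever it answers on a string $w$, saturated or not, $y(w)$ is nonzero and the answer is its sign;
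- (b) it answers on every saturated string $w$ with $|y(w)|\ge\kappa$.

**THEOREM 3** *Suppose that $W=G+\Delta$ and, for some $B\ge0$ and $V\ge1$,*
$$\|G\|\le\frac\kappa{64},\qquad\|\Delta\|_F\le\kappa B,\qquad\|W\|\le\frac{e^\kappa}{64},\qquad\sqrt n\,\|v\|\le\kappa V .$$
*Then the network is described by a partial automaton with at most $(Ve^{1+B^2})^{C_3}$ states.*

**Proof:** We cover the reachable activations at finer and finer scales, as in the theory of finite-dimensional attractors (Temam, 1988). The main point is that saturation makes small differences essentially sparse, so that all scales share a single budget $B^2$.

Put
$$z(w)=\frac2\kappa h(w),\qquad\sigma(z)=\tanh\frac{\kappa z}2,\qquad\Phi_a(z)=\frac2\kappa\big(W\sigma(z)+u_a\big),\qquad\Psi=\frac2\kappa\Delta .$$
Then $z(wa)=\Phi_a(z(w))$ for $w\ne\varepsilon$. Let $R$ be the set of all $z(w)$ with $w$ nonempty and saturated. Every coordinate of a point of $R$ has modulus at least $2$.

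Let $F(r)$ be the set of vectors in $[-2,2]^n$ with at most $r^2$ nonzero coordinates. These vectors have norm at most $2r$.

*Step 1: differences are essentially sparse.* Let $z\in R$, and let $z'$ be any vector with $\|z'-z\|\le r$. Write $\sigma(z')-\sigma(z)=f+f'$, where $f$ is the restriction to the coordinates with $|z_i'-z_i|>1$. Then $f\in F(r)$.

For each other coordinate, the segment from $z_i$ to $z'_i$ avoids $(-1,1)$. The derivative of $\sigma$ on this segment is at most $2\kappa e^{-\kappa}$, so $\|f'\|\le2\kappa e^{-\kappa}r\le r$. It follows that
$$\|\sigma(z')-\sigma(z)\|\le3r\tag{5}$$
and
$$\|\Phi_a(z')-\Phi_a(z)-\Psi f\|=\frac2\kappa\|Gf+Wf'\|\le\frac r8 .\tag{6}$$

*Step 2: one budget for all scales.* Let $g$ be a standard Gaussian vector. For $j\ge0$, put
$$r_j=2^{-j}\sqrt n,\qquad\omega_j=\frac1{r_j}\,\mathbb E\max_{f\in F(r_j)}\langle g,\Psi f\rangle .$$
Let $\zeta_1\ge\dots\ge\zeta_n$ be the moduli of the coordinates of $\Psi^{\mathsf T}g$. The maximum above equals $2\sum_{i\le r_j^2}\zeta_i$. Since $\sum_{i\le r^2}i^{-1/2}\le2r$, the inequalities of Jensen and Cauchy–Schwarz give
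$$\omega_j^2\le8\,\mathbb E\sum_{i\le r_j^2}\frac{\sqrt i}{r_j}\,\zeta_i^2 .$$
For fixed $i$, the sum of $\sqrt i/r_j$ over all $j$ with $r_j\ge\sqrt i$ is at most $2$. This is the usual proof of Hardy's inequality, and it yields
$$\sum_{j\ge0}\omega_j^2\le16\,\mathbb E\|\Psi^{\mathsf T}g\|^2=16\|\Psi\|_F^2\le64B^2 .\tag{7}$$

*Step 3: covering $R$.* Let $N_j$ be the least number of sets of diameter at most $r_j$ that cover $R$. By (G3), $\Psi F(r_j)$ is covered by at most $e^{C\omega_j^2}$ balls of radius $r_j/8$.

For any $w$, the vector $f=x(w)-x(\varepsilon)$ lies in $F(r_0)$, and $z(wa)-z(a)$ is within $r_0/16$ of $\Psi f$. Hence $N_1\le ke^{C\omega_0^2}$.

Now take a subset of $R$ of diameter at most $r_j$. By (6), its image under $\Phi_a$ is covered by at most $e^{C\omega_j^2}$ balls of radius $r_j/4$, which have diameter $r_{j+1}$. Prefixes of saturated strings are saturated, so every point of $R$ is either some $z(a)$ or some $\Phi_a(z)$ with $z\in R$. Therefore $N_{j+1}\le k+kN_je^{C\omega_j^2}$. By (7),
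$$N_j\le(2k)^je^{CB^2}\qquad(j\ge1).\tag{8}$$

*Step 4: a contracting scale.* By (7), at most $2^{14}B^2$ indices have $\omega_j>1/16$. Put $j_0=\lceil\log_2V\rceil+2$, and choose $j$ with
$$j_0\le j\le j_0+2^{14}B^2,\qquad\omega_j\le\tfrac1{16}.$$
Write $r=r_j$. Since $F(r)$ is symmetric, each $f\in F(r)$ satisfies
$$\|\Psi f\|=\sqrt{\pi/2}\;\mathbb E|\langle g,\Psi f\rangle|\le2r\omega_j\le r/8 .$$
Thus, whenever $z\in R$ and $\|z'-z\|\le r$, inequalities (6) and (5) give
$$\|\Phi_a(z')-\Phi_a(z)\|\le\frac r4,\qquad|\langle v,\sigma(z')-\sigma(z)\rangle|\le3\kappa V2^{-j}<\kappa .\tag{9}$$

*Step 5: the automaton.* Choose at most $N_{j+2}$ centers such that every point of $R$ is within $r/4$ of one of them. Call the closed balls of radius $r/2$ around these centers *clusters*. The states are the clusters and a separate initial state.

- From the initial state, the symbol $a$ leads to a cluster containing $z(a)$, if there is one.
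- From a cluster $X$, the symbol $a$ leads to a cluster containing all of $\Phi_a(X)$, if there is one.
- A cluster is labelled with the sign of $\langle v,\sigma(\cdot)\rangle$ if this sign is constant and nonzero on it. The initial state is labelled with the sign of $y(\varepsilon)$ if that is nonzero.

If the run on a nonempty string $w$ is defined, then by induction it ends in a cluster containing $z(w)$. This proves (a).

For (b), the run is defined on saturated strings of length one, because the clusters cover $R$. Suppose that $wa$ is saturated and that the run on $w\ne\varepsilon$ ends in $X$. All of $X$ lies within $r$ of $z(w)\in R$. By (9), $\Phi_a(X)$ lies within $r/4$ of $z(wa)\in R$, and hence inside a cluster. So the run is defined on every saturated string. If also $|y(w)|\ge\kappa$, the second inequality in (9) shows that the final cluster is labelled.

By (8), the number of states is at most $1+(2k)^{j+2}e^{CB^2}\le(Ve^{1+B^2})^{C_3}$. ■

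**Remark 1.** (The norm alone is not enough.) Consider the recurrence $x\mapsto\tanh(2x+u)$ for all symbols, with output $-2\kappa x$. It is realized at any width by identical neurons, with $|\theta|^2=4+ku^2+4\kappa^2$. Let $u^*$ be the maximum of $\operatorname{artanh}x-2x$ on $(-1,0]$, attained at $x=-1/\sqrt2$.

For $u=u^*$, the orbit of $-1$ stays below $-1/\sqrt2$. For $u>u^*$ there is no fixed point in $[-1,0]$, and the orbit increases to a positive limit. By continuity, for every $T$ there is a $u$ slightly above $u^*$ such that $y\ge\kappa$ on all strings of length at most $T$, while all sufficiently long strings are rejected. Without the penalty, a bound on the norm limits neither the number of states nor the training length required.

### 5.2. The volume of the automata weight space

Let $\mathcal G=\{\theta:\|W\|\le4,\ \sqrt n\|v\|\le2\}$. By (G1) and Markov's inequality, $\gamma(\mathcal G)\ge1/2$. Put
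$$\beta(\theta)=\operatorname{dist}(\theta,\mathcal G)/\kappa .$$
Since $0\in\mathcal G$, we have $\kappa\beta(\theta)\le|\theta|$. By (G2),
$$\gamma\{\beta\ge t\}\le e^{-n\kappa^2t^2/2}.\tag{10}$$

We now fix $C_4=2C_2+2$ and $C_0=\max\{256,C_1,2C_4\}$.

Suppose that $\kappa\ge256$ and $\beta=\beta(\theta)\le\kappa$. Let $G$ be the recurrent matrix of the point of $\mathcal G$ nearest to $\theta$. Then $\|G\|\le4\le\kappa/64$ and $\|W\|\le4+\kappa^2\le e^\kappa/64$. Theorem 3 applies with $B=\beta$ and $V=1+\beta$. Hence
$$\beta(\theta)\le\kappa\ \Longrightarrow\ \theta\text{ is described by a partial automaton with at most }e^{C_5(1+\beta^2)}\text{ states}.\tag{11}$$

**THEOREM 4** *Let $S$ be any learning set with $m=m(S)$ finite, and let $(n,\kappa,D)$ be adequate for $m$. Then*
$$c\,\kappa^2\log m\ \le\ -\frac1n\log\gamma(Z(S))\ \le\ C\kappa^2\log m$$
*and*
$$c\,\kappa^2\log m\ \le\ \min_{\theta\in Z(S)}|\theta|^2\ \le\ C\kappa^2\log m .$$

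**Proof:** The upper bounds are Theorem 2. By (10) and the inequality $\kappa\beta\le|\theta|$, both lower bounds follow if $\beta^2\ge c\log m$ on $Z(S)$.

Let $\theta\in Z(S)$. Some output has modulus at least $\kappa$, so $\sqrt n\|v\|\ge\kappa$ and $\beta\ge(\kappa-2)/\kappa\ge1/2$. This settles the case $m=2$. If $\beta>\kappa$, then $\beta^2\ge2\kappa\ge\log m$.

In the remaining case, take the partial automaton given by (11). It answers $d(w)$ on $w\#^D$ for each $w\in S$. Declare a state accepting if reading $\#^D$ from it gives the answer $+1$. Then keep the transitions on $\Sigma$, and complete them arbitrarily. The resulting automaton agrees with $S$. Hence $\log m\le C_5(1+\beta^2)\le5C_5\beta^2$. ■

**Remark 2.** (Every language, not only the worst one.) We may take $S$ to be all of $\Sigma^*$, labelled by a regular language. Theorem 4 then determines the logarithmic volume and the least squared norm for each individual language, up to constant factors. Both are governed by the size of its minimal automaton. The theorem also shows that the exponent $B^2$ in Theorem 3 has the right order.

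## 6. Inductive Inference of Regular Languages

We can now show that the cost, which does not refer to the number of states, selects small automata.

**THEOREM 5** *Let $L$ be recognized by an automaton with at most $m$ states, and let $(n,\kappa,D)$ be adequate for $m$. Put $\Theta_m=\{\theta:\beta(\theta)^2\le C_4\log m\}$.*

1. *For every learning set $S$ labelled by $L$,*
$$\gamma_S(\Theta_m)\ge1-m^{-n\kappa^2}.$$
*Moreover, $\Theta_m$ contains every element of $Z(S)$ of least norm.*
2. *Every network in $\Theta_m$ is described by a partial automaton with at most $m^C$ states.*
3. *If $S$ is labelled by $L$ and contains all strings of length at most $m^C$, then every network in $Z(S)\cap\Theta_m$ accepts exactly $L$.*
4. *Let $0<\eta,\delta<1$. Let $S$ consist of at least $(m^C+\log(1/\delta))/\eta$ independent examples from any distribution on $\Sigma^*$, labelled by $L$. With probability at least $1-\delta$, every network in $Z(S)\cap\Theta_m$ has error at most $\eta$ under that distribution.*

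**Proof:** We compare a lower bound on volume with the isoperimetric tail, a method from the theory of Gaussian priors (van der Vaart & van Zanten, 2008). By (10) and Theorem 2,
$$1-\gamma_S(\Theta_m)\le\exp\big(-(C_4/2-C_2)\,n\kappa^2\log m\big)=m^{-n\kappa^2}.$$
An element of least norm has $\beta^2\le C_2\log m$. This proves part 1.

On $\Theta_m$ we have $\beta^2\le2C_4\kappa\le\kappa^2$. Thus (11) gives a describing automaton with at most $N$ states, where $N$ is a fixed integer power of $m$. This proves part 2.

From this automaton, build a complete machine over $\Sigma$ with outputs in $\{+1,-1,?\}$. The output of a state is the answer obtained by reading $\#^D$ from it, or "?" if there is none. Undefined transitions go to a new absorbing state with output "?". The machine has at most $N+1$ states. By (a), any output other than "?" is the decision of the network. By (a) and (b), if $\theta\in Z(S)$ then the machine outputs $d(w)$ on every $w\in S$.

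For part 3, run this machine in parallel with the automaton of $L$. Every reachable pair of states is reached by a string shorter than $(N+1)m$. If $S$ contains all these strings, the outputs agree at every reachable pair. The machine, and hence the network, is then correct on all strings.

For part 4, we use the counting argument of Blumer et al. (1987). Machines with at most $N+1$ states compute at most $3^{N+1}(N+1)^{k(N+1)}\le\exp(m^C)$ functions. Count "?" as an error. A function with error greater than $\eta$ agrees with $q$ independent examples with probability at most $e^{-\eta q}$. By the union bound, with probability at least $1-\delta$ no such function agrees with $S$. Finally, the error of the network is at most that of its machine. ■

**Remark 3.** (The size of the target need not be known.) Parameters adequate for $m$ are adequate for every smaller value. One may choose $n$, $\kappa$ and $D$ from a crude upper bound, and the amount of data required still depends only on the true number of states.

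**Remark 4.** (Trained networks.) Parts 2–4 do not depend on how the network was found. If a training run starts in $\mathcal G$ and reaches zero cost at distance at most $\kappa\sqrt{C_4\log m}$ from its start, its result belongs to $Z(S)\cap\Theta_m$. This condition can be checked after training.

**Remark 5.** (Limits of the results.) We do not bound the time needed to reach or to sample $Z(S)$. A fast general method should not be expected, since it is NP-hard to find a consistent automaton of size polynomial in the minimum (Pitt & Warmuth, 1993). In part 3 the length is polynomial, but the number of strings is exponential. The constants, including the degrees of the polynomials, are large and have not been optimized.

## 7. Conclusions

We have analyzed the boolean penalty of Frasconi et al. (1996) in first-order recurrent networks of arbitrarily large width.

First, every automaton with $m$ states has a stable realization of squared norm $O(\kappa^2\log m)$, based on a table of minterms and a bit-serial amplifier.

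Second, under the hypotheses of Theorem 3, a null penalty makes the squared ratio of weight displacement to margin play the role that the number of neurons plays in Kleene's bound $2^n$.

Third, the automata weight space has volume $\exp(-\Theta(n\kappa^2\log m))$. This gives a precise form to the expectation that automata behavior is unlikely in large networks.

Finally, the same estimates show that this rarity favors generalization. Almost every network of zero cost is described by an automaton only polynomially larger than the smallest one that fits the data. Zero cost on all strings up to a polynomial length therefore gives correctness at every length, with a probability of failure that decreases exponentially with the width.

## Notes

1. If $S$ is finite and $\gamma(Z(S))>0$, dominated convergence shows that $\gamma_S$ is the limit, as $s\to\infty$, of the measures with density proportional to $\exp(-n|\theta|^2/2-s(E+P))$. These are the equilibrium distributions of Langevin gradient descent on the cost with weight decay.

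## References

Alon, N., Dewdney, A. K., and Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24(6):377–380.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366.

Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., and Soudry, D. (2024). How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In *Proceedings of ICML*. arXiv:2402.06323.

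Carrasco, R. C., Forcada, M. L., Valdés-Muñoz, M. A., and Ñeco, R. P. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9):2129–2174.

Casey, M. (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8(6):1135–1178.

Chen, M., Li, X., and Zhao, T. (2020). On generalization bounds of a family of recurrent neural networks. In *Proceedings of AISTATS*. arXiv:1910.12947.

Chen, T., Ma, T., and Li, Z. (2025). Non-asymptotic length generalization. arXiv:2506.03085.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Frasconi, P., Gori, M., Maggini, M., and Soda, G. (1996). Representation of finite state automata in recurrent radial basis function networks. *Machine Learning*, 23:5–32.

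Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, 21(1):257–270.

Hammer, B. and Tiňo, P. (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, 15(8):1897–1929.

Horne, B. G. and Hush, D. R. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252.

Jacot, A. (2025). Deep learning as a convex paradigm of computation: Minimizing circuit size with ResNets. arXiv preprint.

Kleene, S. C. (1956). Representation of events in nerve nets and finite automata. In *Automata Studies*, pages 3–41. Princeton University Press.

Koiran, P. and Sontag, E. D. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1):63–79.

Kolen, J. F. (1994). Recurrent networks: State machines or iterated function systems? In *Proceedings of the 1993 Connectionist Models Summer School*, pages 203–210. Erlbaum.

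Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10(5):1071–1095.

Merrill, W. (2019). Sequential neural networks as automata. arXiv:1906.01615.

Musat, T. (2026). Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622.

Omlin, C. W. and Giles, C. L. (1996). Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43(6):937–972.

Pitt, L. and Warmuth, M. K. (1993). The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142.

Siegelmann, H. T., Horne, B. G., and Giles, C. L. (1997). Computational capabilities of recurrent NARX neural networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 27(2):208–215.

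Temam, R. (1988). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36(3):1435–1463.

Yang, G. and Hu, E. J. (2021). Tensor programs IV: Feature learning in infinite-width neural networks. In *Proceedings of ICML*.
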